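# Infinitely divisible Markov random fields with fixed marginal distributions on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov random fields for count vectors are constructed on arbitrary graphs by running independent random walks and retaining the largest point on which they all agree. Whatever cycles the graph contains, the resulting field has a product-form probability mass function, admits a direct and exact sampler, and is infinitely divisible. We deduce that every convolution equivalent, infinitely divisible count distribution with jumps of all sizes is the common marginal of a family of infinitely divisible Markov random fields on every graph of bounded degree, with one free parameter per edge. This covers the Poisson-inverse Gaussian and generalized Poisson distributions. For tails that are geometric up to a regularly varying factor, we determine exactly when the construction is possible. These results disprove, in discrete and in continuous time, the classification of stationary, reversible, infinitely divisible Markov chains stated by Wolpert and Brown.

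**Keywords:** Undirected graphical models, infinite divisibility, binomial thinning operator, renewal sequences, exact sampling, convolution equivalence.

## 1 Introduction

The Gaussian distribution can be a Markov random field (MRF) on any graph, it is infinitely divisible, and its marginals can be set apart from its dependence. For counts, these features have been hard to combine. The auto-Poisson model of Besag (1974) is defined on any graph, but cannot be normalized under positive dependence. Common-shock models are infinitely divisible and have known marginals, but are generally not Markov on a sparse graph. Inouye et al. (2017) review both traditions.

Côté, Cossette and Marceau (2024) reconcile these features on trees. Their MRF has Poisson marginals and is sampled directly by binomial thinning. It is also a compound Poisson vector, which underlies their results on the sum of its components and on expected allocations; see also Cossette et al. (2024). They leave general graphs to future work. Their recursion from parent to child is unavailable there, and their factorization cannot be copied either. On a graph $(\mathcal V,\mathcal E)$, it gives the constant configuration $n$ a weight of at least $(n!)^{|\mathcal E|-|\mathcal V|}$ times a geometric factor, so it diverges as soon as edges outnumber vertices.

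The literature suggests that changing the marginal would not help much. According to Theorem 1 of Wolpert and Brown (2021), a stationary, reversible, infinitely divisible Markov chain on $\mathbb N$ that charges the state 1 is constant, independent, or a branching process with Poisson or negative binomial marginals. The count models of Danielewska and Kołodziejek (2026) are Markov on decomposable graphs, and their formulas can lose this property on a four-cycle. The graphical models of Engelke et al. (2024) allow any graph, but their conditional independence concerns whole paths of a Lévy process, not one random vector. We know of no earlier infinitely divisible count MRF whose graph is the square lattice.

This paper shows that such fields exist on every graph. Theorem 1 gives a stochastic representation that needs no root. In its simplest case, the field is the largest vector whose binomial thinnings agree across every edge. Theorem 2 proves infinite divisibility, and Theorem 3 provides an exact sampler that needs no weak-dependence assumption. Our main result, Theorem 4, fixes the marginals. It applies to standard claim-count distributions, including some arbitrarily close to the Poisson, and its parameter range does not shrink with the size of the graph. Already on a path, it contradicts the theorem of Wolpert and Brown. Theorem 5 is a converse for bounded interactions, and shows that the Poisson and negative binomial distributions themselves admit none.

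Several ingredients have precedents. With a single coordinate, Theorem 1 reduces to the fact that independent renewal sets intersect in a renewal set (Kingman, 1972). The factorization behind Theorem 2 follows the decomposition of heaps into pyramids (Cartier and Foata, 1969; Viennot, 1986), and Abbes (2017) studies a related synchronization of random sequences. The convolution estimates of Section 5 are in the manner of Chover et al. (1973).

Section 2 presents the family and its stochastic representation. The joint probability generating function and the sum of the components are treated in Section 3, and sampling in Section 4. Section 5 is devoted to fixed marginals, and Section 6 to stationary fields and the converse. Two explicit examples follow in Section 7.

## 2 A family of MRFs on arbitrary graphs

### 2.1 Notations and definitions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $\mathcal V=\{1,\dots,d\}$. For $\boldsymbol x\in\mathbb N^{\mathcal V}$ and $A\subseteq\mathcal V$, we write $\boldsymbol x_A=(x_v,\,v\in A)$, $|\boldsymbol x|=\sum_vx_v$ and $\boldsymbol t^{\boldsymbol x}=\prod_vt_v^{x_v}$. Vectors are ordered componentwise. The generating function of an array $a$ is $\hat a$, its total mass is $\|a\|$, and $*$ denotes convolution. For power series, $F\preceq F'$ means that $F'-F$ has nonnegative coefficients.

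A vector $\boldsymbol N$ is a MRF on $\mathcal G$ if $\boldsymbol N_A$ and $\boldsymbol N_B$ are independent given $\boldsymbol N_S$ whenever $S$ separates $A$ from $B$. This holds if its probability mass function (pmf) is a product of functions of cliques (Lauritzen, 1996, Chapter 3).

A count vector with $\Pr(\boldsymbol N=\boldsymbol 0)>0$ is infinitely divisible if and only if its probability generating function satisfies
$$\ln\big(\mathcal P_{\boldsymbol N}(\boldsymbol t)/\mathcal P_{\boldsymbol N}(\boldsymbol 0)\big)=\hat\nu(\boldsymbol t)\succeq0 .$$
It is then compound Poisson with Lévy measure $\nu$. Infinite divisibility passes to subvectors, independent sums and limits in distribution. A process is called infinitely divisible when all its finite-dimensional distributions are.

**Definition 1 (Renewal array).** Given step weights $a:\mathbb N^A\to[0,\infty)$ with $a(\boldsymbol 0)=0$, the associated renewal array is $\psi=\sum_{n\ge0}a^{*n}$. Equivalently, $\hat\psi=1/(1-\hat a)$.

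Thus $\psi(\boldsymbol x)$ is the total weight of the sequences of steps leading from $\boldsymbol 0$ to $\boldsymbol x$. Geometric sequences are renewal arrays. So is $\binom xk$, with steps $(1,0)$ and $(1,1)$. By the theorem of Kaluza (1928), so is every positive log-convex sequence starting at 1.

**Definition 2 (Renewal field).** Let $(A_i,\,i\in I)$ be finitely many nonempty subsets covering $\mathcal V$, repetitions allowed. Let $\psi_i$ be a renewal array on $\mathbb N^{A_i}$ with step weights $a_i$, and put
$$w(\boldsymbol x)=\prod_{i\in I}\psi_i(\boldsymbol x_{A_i}),\qquad \boldsymbol x\in\mathbb N^{\mathcal V}.\tag{1}$$
If $\|w\|<\infty$, a vector with pmf $w/\|w\|$ is called a renewal field.

A renewal field is a MRF on any graph of which the sets $A_i$ are cliques.

### 2.2 Stochastic dynamics

Suppose $\|a_i\|\le1$ for all $i$. Walk $i$ starts at the origin of $\mathbb N^{A_i}$. At each turn, it makes the step $\boldsymbol y$ with probability $a_i(\boldsymbol y)$, and stops for good with probability $1-\|a_i\|$. The walks are independent. Let $\mathcal R_i$ be the set of points visited by walk $i$, and define the set of common points
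$$\mathcal L=\{\boldsymbol x\in\mathbb N^{\mathcal V}:\ \boldsymbol x_{A_i}\in\mathcal R_i\text{ for all }i\in I\}.$$

**Theorem 1 (Stochastic representation).** *Suppose $\mathcal L$ is almost surely finite, as is the case if all $\|a_i\|<1$. Then $\mathcal L$ has a largest element $\boldsymbol N$, and*
$$\Pr(\boldsymbol N=\boldsymbol x)=\Pr(\boldsymbol N=\boldsymbol 0)\,w(\boldsymbol x),\qquad\boldsymbol x\in\mathbb N^{\mathcal V}.$$

*Proof.* The set $\mathcal L$ contains $\boldsymbol 0$. Each $\mathcal R_i$ is totally ordered, so the maximum of two of its points is one of the two. Hence $\mathcal L$ is closed under componentwise maxima, and it has a largest element.

A walk visits a point at most once, so $\Pr(\boldsymbol x\in\mathcal L)=w(\boldsymbol x)$. Given $\boldsymbol x\in\mathcal L$, consider each walk from its visit to $\boldsymbol x_{A_i}$ onward, translated back to the origin. By the strong Markov property, these are independent copies of the original walks. We have $\boldsymbol N=\boldsymbol x$ exactly when their only common point is $\boldsymbol 0$, an event of probability $\Pr(\boldsymbol N=\boldsymbol 0)$. ∎

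The following case is expressed through binomial thinning. Let $L_v$ satisfy $\Pr(L_v\ge x)=q_v^x$, with $q_v\in(0,1)$. For each edge $e$ and each endpoint $v$ of $e$, take a sequence of Bernoulli variables of mean $\alpha_e\in[0,1]$, and let $\alpha_e\circ_vx$ be the sum of its first $x$ terms. All these variables are independent.

**Corollary 1 (Thinning field).** *On any graph, there is a largest vector $\boldsymbol N\le\boldsymbol L$ such that*
$$\alpha_e\circ_uN_u=\alpha_e\circ_vN_v\quad\text{for every }e=(u,v)\in\mathcal E .$$
*It is a subvector of a renewal field, and it is a MRF on $\mathcal G$ with*
$$p_{\boldsymbol N}(\boldsymbol x)\propto\prod_{v\in\mathcal V}q_v^{x_v}\prod_{e=(u,v)\in\mathcal E}\ \sum_{k=0}^{\min(x_u,x_v)}\binom{x_u}k\binom{x_v}k\alpha_e^{2k}(1-\alpha_e)^{x_u+x_v-2k}.\tag{2}$$

*Proof.* Apply Theorem 1 with an auxiliary coordinate $k_e$ for each edge. Each vertex carries a walk with range $\{0,\dots,L_v\}$. Each incident pair $(v,e)$ carries a walk with range $\{(x,\alpha_e\circ_vx):x\in\mathbb N\}$. The set $\mathcal L$ is finite since $k_e\le x_v\le L_v$. Summing over the auxiliary coordinates gives (2). ∎

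The components are independent if all $\alpha_e=0$. On a connected graph, they are comonotonic if all $\alpha_e=1$.

**Remark 1.** The weights in (2) have the form $\prod_vz_v^{x_v}\prod_e\sum_k\binom{x_u}k\binom{x_v}kc_e^k$. On a tree, choose $q,\beta_e\in(0,1)$ and put
$$s_e=q(1-\beta_e),\qquad z_v=q\prod_{e\ni v}(1-\beta_e),\qquad c_e=\frac{\beta_e(1-s_e)}{(1-\beta_e)s_e}.$$
Summing out leaves shows that every marginal is geometric with ratio $q$. It also shows that a child equals $K=\beta_e\circ N_{\mathrm{pa}(v)}$ plus a negative binomial variable of size $K+1$ and ratio $s_e$. For the sum of $r$ independent copies, the size becomes $K+r$. With $q=\lambda/r$ and $r\to\infty$, this sum converges to the Poisson MRF of Côté et al. (2024) with dependence parameters $\beta_e$.

## 3 Joint probability generating function and sum of the components

**Theorem 2 (Infinite divisibility).** *For every renewal field, there are power series $\eta_v\succeq0$ with $\eta_v(\boldsymbol 0)=0$ and $\eta_v(\boldsymbol 1)<1$ such that*
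$$\mathcal P_{\boldsymbol N}(\boldsymbol t)=\prod_{v\in\mathcal V}\frac{1-\eta_v(\boldsymbol 1)}{1-\eta_v(\boldsymbol t)},\qquad\boldsymbol t\in[-1,1]^d.\tag{3}$$
*In particular, $\boldsymbol N$ is infinitely divisible, with $\hat\nu=\sum_v\sum_{n\ge1}\eta_v^n/n$.*

*Proof.* A *bundle* with end $\boldsymbol x$ is a family $\omega=(\omega_i,\,i\in I)$, where $\omega_i$ is a finite sequence of nonzero steps in $\mathbb N^{A_i}$ with sum $\boldsymbol x_{A_i}$. Its weight is the product of the weights of its steps. The bundles with end $\boldsymbol x$ thus have total weight $w(\boldsymbol x)$. Concatenating two bundles, sequence by sequence, adds their ends and multiplies their weights.

A *cut* of $\omega$ is a vector $\boldsymbol y$ such that each $\boldsymbol y_{A_i}$ is a partial sum of $\omega_i$, possibly empty. A cut splits $\omega$ into two bundles. The partial sums of a sequence are totally ordered, so the componentwise minimum of two cuts is a cut.

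Fix $v$, and consider only the bundles whose end satisfies $x_j=0$ for $j<v$. Let $F_v(\boldsymbol t)$ be their generating function, with $F_{d+1}=1$. Call such a bundle a *$v$-cluster* if $x_v>0$ and its end is its only cut with a positive $v$th coordinate. Let $\eta_v$ be the generating function of the $v$-clusters.

Let $\omega$ have $x_v>0$. Its cuts with a positive $v$th coordinate are closed under minima, so there is a least one, $\boldsymbol y$. The part of $\omega$ preceding $\boldsymbol y$ is a $v$-cluster. Conversely, suppose $\omega$ begins with a $v$-cluster of end $\boldsymbol y'$. Then $\boldsymbol y\le\boldsymbol y'$, so $\boldsymbol y$ is a cut of that cluster, and therefore $\boldsymbol y=\boldsymbol y'$.

Hence a bundle with $x_v>0$ is, in exactly one way, a $v$-cluster followed by an arbitrary bundle. This reads
$$F_v=F_{v+1}+\eta_vF_v .$$
As $1\le F_{v+1}(\boldsymbol 1)\le F_v(\boldsymbol 1)<\infty$, we have $\eta_v(\boldsymbol 1)<1$. Iterating gives $\hat w=F_1=\prod_v(1-\eta_v)^{-1}$, which is (3). ∎

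A renewal field is therefore a sum of $d$ independent compound geometric vectors, one per vertex. The aggregate formulas known on trees take the following form.

**Corollary 2 (Sum and expected allocations).** *Let $\boldsymbol N$ be a subvector of a renewal field, with Lévy measure $\nu$, and let $M=\sum_vN_v$. Then $M$ is compound Poisson with Lévy measure $k\mapsto\sum_{|\boldsymbol y|=k}\nu(\boldsymbol y)$, and*
$$\mathrm E\big[N_v\mathbb 1_{\{M=k\}}\big]=\sum_{|\boldsymbol y|\le k}y_v\,\nu(\boldsymbol y)\,p_M(k-|\boldsymbol y|).$$

*Proof.* Set $\boldsymbol t=t\boldsymbol 1$ in $\mathcal P_{\boldsymbol N}=\exp(\hat\nu-\|\nu\|)$ and in $t_v\partial_v\mathcal P_{\boldsymbol N}=(t_v\partial_v\hat\nu)\mathcal P_{\boldsymbol N}$, and compare coefficients. ∎

The proof only uses infinite divisibility, so it also applies to the fields of Section 5.

## 4 Sampling

When all $\|a_i\|<1$, Theorem 1 translates into the following procedure.

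**Algorithm 1 (Exact sampling).**

1. Run every walk until it stops, and store its steps.
2. While two walks end at different values of a shared coordinate, delete the last step of the one with the larger value.
3. Return the vector on which all the ends agree.

The assumption on the $a_i$ costs little, because exponential factors may be moved between the $\psi_i$ without changing (1).

**Theorem 3 (Validity and range of the sampler).**

*(a) If all $\|a_i\|<1$, Algorithm 1 returns the renewal field. It generates $\sum_i\|a_i\|/(1-\|a_i\|)$ steps on average, and deletes each at most once.*

*(b) Suppose that $w>0$ everywhere and that $\sum_{\boldsymbol x}w(\boldsymbol x)\mathrm e^{\varepsilon|\boldsymbol x|}<\infty$ for some $\varepsilon>0$. Then there are $\boldsymbol\theta_i\in\mathbb R^{A_i}$ such that the step weights $a_i(\boldsymbol y)\mathrm e^{\boldsymbol\theta_i\cdot\boldsymbol y}$ all have mass less than 1 and define the same field.*

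*Proof.* (a) We show that walk $i$ contains $\boldsymbol N_{A_i}$ throughout. If it ends above walk $j$ in coordinate $v$, it ends above $N_v$. Its last point is then not $\boldsymbol N_{A_i}$, and deleting it preserves the claim. The output is thus a point of $\mathcal L$ dominating $\boldsymbol N$, so it equals $\boldsymbol N$. The number of steps of each walk is geometric.

(b) Counting the sequences that pass through $\boldsymbol y$ gives $\psi_i(\boldsymbol y+\boldsymbol y')\ge\psi_i(\boldsymbol y)\psi_i(\boldsymbol y')$. For $\boldsymbol b=(\boldsymbol b_i)\in\prod_i\mathbb Z^{A_i}$, define
$$\Phi(\boldsymbol b)=\sup\Big\{\varepsilon|\boldsymbol x|+\sum_i\ln\psi_i(\boldsymbol x_{A_i}+\boldsymbol b_i):\ \boldsymbol x\in\mathbb N^{\mathcal V},\ \boldsymbol x_{A_i}+\boldsymbol b_i\ge\boldsymbol 0\text{ for all }i\Big\}.$$
This function is superadditive and never equals $-\infty$. Also $\Phi(\boldsymbol 0)=0$, because $w(\boldsymbol x)\mathrm e^{\varepsilon|\boldsymbol x|}>1$ would make the series diverge along the multiples of $\boldsymbol x$. Hence $\Phi(\boldsymbol b)\le-\Phi(-\boldsymbol b)<\infty$.

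The limit $\lim_n\Phi(n\boldsymbol b)/n$ is finite, superadditive and positively homogeneous, and it dominates $\Phi$. It extends to a concave homogeneous function of real vectors, which has a linear majorant. We may therefore write $\Phi(\boldsymbol b)\le-\sum_i\boldsymbol\theta_i\cdot\boldsymbol b_i$.

Taking $\boldsymbol x=\boldsymbol 0$ and a single nonzero $\boldsymbol b_i$ gives $\psi_i(\boldsymbol y)\mathrm e^{\boldsymbol\theta_i\cdot\boldsymbol y}\le1$. Taking for $\boldsymbol x$ the $v$th unit vector and $\boldsymbol b_i=-\boldsymbol x_{A_i}$ gives $\sum_{i:A_i\ni v}\theta_{i,v}\ge\varepsilon$. Now decrease every $\theta_{i,v}$ strictly, so that these sums vanish. The arrays $\psi_i(\boldsymbol y)\mathrm e^{\boldsymbol\theta_i\cdot\boldsymbol y}$ then have product $w$. They are summable, so their step weights have mass less than 1. ∎

For the thinning field, one draws $\boldsymbol L$ and the Bernoulli variables. As long as some edge has unequal thinned counts, one removes the last event at the endpoint with the larger count. The argument in (a) shows that this returns $\boldsymbol N$ after at most $\sum_vL_v$ removals, for every graph and every $\boldsymbol\alpha$.

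## 5 Fixed marginal distributions

The marginals of (2) vary with the graph and with $\boldsymbol\alpha$. We now untie them from the dependence.

**Definition 3 (Convolution equivalence).** A positive pmf $\pi$ on $\mathbb N$ is convolution equivalent if, for some $R\in[1,\infty)$,
$$\frac{\pi(x+1)}{\pi(x)}\to\frac1R,\qquad\mathcal P_\pi(R)<\infty,\qquad\frac{(\pi*\pi)(x)}{\pi(x)}\to2\mathcal P_\pi(R).$$

By dominated convergence, this holds whenever $R^x\pi(x)$ is regularly varying and summable. The Poisson-inverse Gaussian distribution (Willmot, 1987) and the overdispersed generalized Poisson distribution (Consul, 1989) both satisfy $R^x\pi(x)\sim\text{const}\cdot x^{-3/2}$. Both are compound Poisson with jumps of every size, and both tend to the Poisson distribution as their dispersion parameter vanishes.

**Theorem 4 (Fixed marginals).** *Let $\pi$ be convolution equivalent and infinitely divisible, with a Lévy measure charging every positive integer. Fix $\Delta\in\mathbb N^*$ and $\Gamma>0$. There is a nondecreasing $g:\mathbb N\to[0,1]$, with $g(0)=0<g(1)$ and $g(x)=1$ for large $x$, having the following property.*

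*For every graph of maximum degree at most $\Delta$ and every $\boldsymbol\gamma\in[0,\Gamma]^{\mathcal E}$, there are functions $f_v:\mathbb N\to[\frac12,1]$, with $f_v(0)=1$, such that the MRF*
$$p_{\boldsymbol N}(\boldsymbol x)\propto\prod_{v\in\mathcal V}\pi(x_v)f_v(x_v)\prod_{e=(u,v)\in\mathcal E}\big(1+\gamma_e\,g(x_u)g(x_v)\big)\tag{4}$$
*is infinitely divisible and has all its marginals equal to $\pi$.*

*No other pmf of the form (4), with factors $f_v$ bounded away from $0$ and $\infty$, has these marginals.*

We prepare the proof with some notation. Put $m(x)=R^x\pi(x)/\pi(0)$, $S=\|m\|$ and $C=\sup_x(m*m)(x)/m(x)$. Both constants are finite and at least 1. Write $\hat m=\exp\hat\ell$, so that $\ell(x)>0$ for $x\ge1$. Let $c$ be the coefficients of $1/\hat m=\exp(-\hat\ell)$. Expanding the two exponentials gives $|c|\le m$. The next lemma is proved in the Appendix.

**Lemma 1.** *We have $\kappa:=\inf_{x\ge1}\ell(x)/m(x)>0$. Moreover, for every $\varepsilon>0$ there is a nondecreasing $g:\mathbb N\to[0,1]$, with $g(0)=0<g(1)$ and $g(x)=1$ for large $x$, such that the sequences $m_j=g^jm$ satisfy*

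*(a) $c*m_j\ge m_j/(2S)$ for $1\le j\le\Delta$;*

*(b) $m_i*m_j\le\varepsilon\,m_{i+j}$ for $i,j\ge1$;*

*(c) $\|m_1\|\le\varepsilon$.*

*Proof of Theorem 4.* Let $K=1+14\sqrt\Gamma$. Choose $\delta>0$, and then $\varepsilon>0$, such that
$$C^2\delta\le\tfrac12,\qquad2C\delta\le\kappa,\qquad(C^3+C)\delta\le\tfrac1{4S},$$
$$4SC^2(3K)^\Delta\varepsilon\le1,\qquad\Delta\Gamma(1+\Gamma)^{2\Delta}\varepsilon\le\delta .$$
Take $g$ from Lemma 1. Let $\mathcal F$ be the set of functions $f:\mathbb N\to[1-\delta,1]$ with $f(0)=1$. Steps 1 to 3 show that (4) is infinitely divisible for any choice of $f_v\in\mathcal F$. Step 4 adjusts the $f_v$.

*Step 1: the vertex weights.* Fix $f\in\mathcal F$ and let $m'=fm$. Then $\hat m'=\hat m(1+\hat\xi)$, where $\xi=c*(m'-m)$ satisfies $\xi(0)=0$ and $|\xi|\le C\delta m$. Hence $|\xi^{*n}|\le C^{n-1}(C\delta)^nm$. The coefficients of $\ln(1+\hat\xi)$ are therefore at most $2C\delta m\le\kappa m$ in absolute value, and
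$$\ln\hat m'\succeq0.\tag{5}$$

It follows that the coefficients $c'$ of $1/\hat m'$ satisfy $|c'|\le m'\le m$. From $c'-c=c*c'*(m-m')$, we get $|c'-c|\le C^2\delta m$.

Define $\mu_j=c'*(g^jm')$. As $g$ is nondecreasing, $m*m_j\le Cm_j$. Thus $\mu_j\le Cm_j$ and $|\mu_j-c*m_j|\le(C^3+C)\delta m_j$. With Lemma 1(a),
$$\frac{m_j}{4S}\le\mu_j\le Cm_j,\qquad1\le j\le\Delta .$$
Since $g\le1$, Lemma 1(b) now gives
$$\mu_i*\mu_j\le4SC^2\varepsilon\,\mu_k\qquad\text{for }1\le i,j,k\le\Delta\text{ with }k\le i+j.\tag{6}$$

*Step 2: a renewal array at each vertex.* Let $H(t)=h_0\sum_{k\ge1}k^{-2}t^k$, with $h_0\le1$ chosen so that the squares of the coefficients sum to 1. Since $\sum_{0<j<k}j^{-2}(k-j)^{-2}\le14k^{-2}$, the series $H_e=\sqrt{\gamma_e}\,H(t_e)$ satisfies $H_e^2\preceq KH_e$.

Fix a vertex $v$, let $\mathcal E(v)$ be the set of its edges, and apply Step 1 to $m'_v=f_vm$. Define
$$\hat\psi_v\big(s,(t_e)_{e\in\mathcal E(v)}\big)=\frac1{\hat m_v'(s)}\sum_{x\ge0}m_v'(x)s^x\prod_{e\in\mathcal E(v)}\big(1+g(x)H_e\big).\tag{7}$$
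Expanding the product gives $\hat\psi_v=1+B$, with
$$B=\sum_{\emptyset\ne J\subseteq\mathcal E(v)}\hat\mu_{|J|}(s)\prod_{e\in J}H_e\succeq0 .$$
Consider the term of $B^2$ indexed by $(J,J')$. By (6), it is dominated by $4SC^2\varepsilon K^\Delta$ times the term of $B$ indexed by $J\cup J'$. At most $3^\Delta$ pairs have a given union, so $B^2\preceq B$. Consequently,
$$1-\frac1{\hat\psi_v}=\frac{B-B^2}{1-B^2}\succeq0 .$$
Thus $\psi_v$ is a renewal array in the coordinates $\{v\}\cup\mathcal E(v)$. It is summable, because the $\mu_j$ are summable and $H(1)<\infty$.

*Step 3: infinite divisibility.* The array $R^{-x_v}\psi_v(x_v,\boldsymbol k_{\mathcal E(v)})$ is again a summable renewal array. Let $(\boldsymbol X,\boldsymbol K)$ be the renewal field on $\mathcal V\cup\mathcal E$ with these factors. By the choice of $h_0$, for $e=(u,v)$,
$$\sum_{k\ge0}[t_e^k]\big(1+g(x_u)H_e\big)\cdot[t_e^k]\big(1+g(x_v)H_e\big)=1+\gamma_eg(x_u)g(x_v).$$
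Together with (7), this shows that the generating function of (4) satisfies
$$\mathcal P_{\boldsymbol N}(\boldsymbol t)\propto\mathcal P_{\boldsymbol X}(\boldsymbol t)\prod_{v\in\mathcal V}\hat m_v'(t_v/R).\tag{8}$$
By Theorem 2 and (5), $\boldsymbol N$ is infinitely divisible.

*Step 4: the marginals.* For $\boldsymbol f\in\mathcal F^{\mathcal V}$, define under (4)
$$\rho_v(x)=\mathrm E\Big[\prod_{e=(u,v)\in\mathcal E(v)}\big(1+\gamma_eg(x)g(N_u)\big)\,\Big|\,N_v=0\Big].$$
Since $g(0)=0$, we have $\rho_v(0)=1$ and $\Pr(N_v=x)\propto\pi(x)f_v(x)\rho_v(x)$.

Given all the other components, $N_u$ equals $x$ with probability at most $(1+\Gamma)^\Delta m(x)$. By Lemma 1(c), the conditional mean of $g(N_u)$ is at most $(1+\Gamma)^\Delta\varepsilon$. The product defining $\rho_v$ is at most $1+\Gamma(1+\Gamma)^\Delta\sum_ug(N_u)$, where $u$ runs over the neighbours of $v$. Hence $1\le\rho_v\le1+\delta$.

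The map $\boldsymbol f\mapsto(1/\rho_v,\,v\in\mathcal V)$ therefore sends $\mathcal F^{\mathcal V}$ into itself. This set is convex and compact for pointwise convergence, and the map is continuous by dominated convergence. The Schauder–Tychonoff theorem provides a fixed point, at which every marginal equals $\pi$.

Finally, let $p$ and $p'$ be two pmfs of the form (4) with the same marginals. Then $\ln(p/p')$ is a sum of bounded functions of single coordinates. Hence $\sum(p-p')\ln(p/p')=0$, and $p=p'$. ∎

Every edge with $\gamma_e>0$ is needed in the graph of (4): the conditional odds ratio between a zero count and a large count at its endpoints is $1+\gamma_e$. By (8), once the $f_v$ are known, $\boldsymbol N$ is sampled by adding independent innovations to an output of Algorithm 1.

## 6 Stationary fields

**Corollary 3 (Chains and lattices).** *Let $\pi$ be as in Theorem 4.*

*(a) There is a stationary, reversible, infinitely divisible Markov chain with marginal $\pi$ that is neither constant nor independent. Its transition probabilities to the state 0 are bounded away from zero.*

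*(b) For every $D\ge2$ and $\gamma>0$, there is an infinitely divisible field on $\mathbb Z^D$ with marginal $\pi$, invariant under all lattice symmetries. Its conditional distribution on any finite set, given the outside, is specified by (4) with $\gamma_e=\gamma$ and a single function $f$.*

*Proof.* (a) Apply Theorem 4 with $\Delta=2$ to paths, with a constant $\gamma_e>0$. Each field is a Markov chain. Summing out the other vertices shows that two consecutive components have a pmf of the form (4) on one edge, with bounded factors and marginals $\pi$. By uniqueness, this pmf is symmetric, and it is the same for every edge of every path. It defines the required chain.

(b) Apply Theorem 4 with $\Delta=2D$ to the tori $(\mathbb Z/n\mathbb Z)^D$. By uniqueness, each field is invariant under the symmetries of the torus. The pmf determines the $f_v$, so they coincide. The periodic extensions to $\mathbb Z^D$ are tight, their marginals being fixed. Along a subsequence, they converge in distribution and $f$ converges pointwise. The marginals, the invariance and infinite divisibility pass to the limit. So do the conditional distributions, by dominated convergence. ∎

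**Remark 2.** With $\pi$ Poisson-inverse Gaussian, part (a) contradicts Theorem 1 of Wolpert and Brown (2021). In their Section 2.1.3, an identity derived from the Markov property is required to persist when the Lévy measure is divided by $n$. This presumes that the convolution roots are Markov too, which their definition of infinite divisibility does not imply.

We next show that the condition $\mathcal P_\pi(R)<\infty$ cannot be dropped.

**Theorem 5 (Converse).** *Let $\mathcal P_\pi$ have radius of convergence $R$. Suppose either that $R=\infty$, or that $\pi(x+1)/\pi(x)\to1/R$ and $\mathcal P_\pi(R)=\infty$. Let $(N_n)$ be a stationary, reversible, infinitely divisible Markov chain with marginal $\pi$. If $b(x)=\Pr(N_1=0\mid N_2=x)\ge b_0>0$ on the support of $\pi$, then the $N_n$ are independent.*

*Proof.* Let $\nu$ be the Lévy measure of $(N_1,N_2,N_3)$. For $0<s<R$, let $\mathrm E_s$ denote expectation under $\pi_s(x)\propto\pi(x)s^x$, and put
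$$U(s)=\sum_{y_1>0}\nu(\boldsymbol y)s^{y_2},\qquad W(s)=\sum_{y_1>0,\,y_3>0}\nu(\boldsymbol y)s^{y_2}.$$
By reversibility and the Markov property, $\Pr(N_1=N_3=0\mid N_2=x)=b(x)^2$. Setting $t_1=0$, and then $t_1=t_3=0$, in the joint generating function gives
$$\mathrm E_s[b]=\mathrm e^{-U(s)},\qquad\mathrm E_s[b^2]=\mathrm e^{-2U(s)+W(s)}.\tag{9}$$
In particular, $U\le\ln(1/b_0)$. It suffices to prove that $U$ is constant, for then no jump affects both $N_1$ and $N_2$. If $R=\infty$, this follows from boundedness.

In the other case, write $\mathrm e^{-U(s)}=\sum_yk(y)s^y$. Then $\sum_y|k(y)|R^y\le1/b_0$, and (9) gives $\pi b=k*\pi$. Therefore
$$\mathrm E_s\big|b-\mathrm e^{-U(s)}\big|\le\sum_y|k(y)|R^y\sum_x|\pi_s(x-y)-\pi_s(x)| .$$
As $s\uparrow R$, the mass of $\pi_s$ escapes to infinity, because $\mathcal P_\pi(R)=\infty$. The ratio condition then makes each inner sum tend to 0. By dominated convergence, the variance of $b$ under $\pi_s$ tends to 0.

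By (9), $W(s)\to0$. Since $W$ is nonnegative and nondecreasing, it vanishes. Then (9) shows that $b$ is constant, and so is $U$. ∎

**Corollary 4 (Dichotomy).** *Let $\pi$ be infinitely divisible with jumps of every size, and let $R^x\pi(x)$ be regularly varying for some $R\ge1$. The following are equivalent.*

*(i) $\mathcal P_\pi(R)<\infty$.*

*(ii) The conclusion of Theorem 4 holds for all $\Delta$ and $\Gamma$.*

*(iii) A chain as in Corollary 3(a) exists.*

*Proof.* Theorem 4 gives (i) ⇒ (ii). The proof of Corollary 3(a) gives (ii) ⇒ (iii). Theorem 5 gives (iii) ⇒ (i). ∎

For $\pi(x)\sim\text{const}\cdot R^{-x}x^{-\tau}$, the condition is $\tau>1$. The negative binomial distribution has $\tau<1$, while the Poisson-inverse Gaussian has $\tau=3/2$.

## 7 Examples

**Example 1 (The four-cycle).** Take the thinning field with all $\alpha_e=1/2$, and put $z_v=q_vt_v/4$. By Vandermonde's identity, the edge factor in (2) is $2^{-x-y}\binom{x+y}x$. A cyclic binomial sum due to Carlitz (see Radchenko and Rodriguez Villegas, 2021) gives
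$$\mathcal P_{\boldsymbol N}(\boldsymbol t)\propto\Big(\big(1-z_1-z_2-z_3-z_4+z_1z_3+z_2z_4\big)^2-4z_1z_2z_3z_4\Big)^{-1/2}.$$
If all $q_v=q$, then $\mathcal P_M(t)\propto(1-qt)^{-1/2}(1-qt/2)^{-1}$. The sum is thus compound Poisson with Lévy measure $q^k(\frac12+2^{-k})/k$, in agreement with Corollary 2.

**Example 2 (A birth-and-death process).** Wolpert and Brown (2021) also state their classification in continuous time. Consider the stationary birth-and-death process with rates
$$x\to x+1:\ \frac{(x+1)(x+2)}{2(x+3)},\qquad\qquad x\to x-1:\ \frac{2x(x+2)}{x+1}.$$
With $h(x)=2^{1-x}/(x+2)$, these rates are $(x+1)h(x+1)/h(x)$ and $xh(x-1)/h(x)$. The process is reversible, with marginal $\pi(x)\propto h(x)^2\propto4^{-x}(x+2)^{-2}$. This is neither Poisson nor negative binomial. We show that the process is infinitely divisible.

Let $Z$ be the linear process with birth rate $x+1$ and death rate $x$. Its transition probabilities are
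$$p_t(x,y)=\frac1{1+t}\Big(\frac t{1+t}\Big)^{x+y}\sum_k\binom xk\binom ykt^{-2k}.$$
Neither process explodes. The total jump rate of ours exceeds that of $Z$ by
$$V(x)=\frac x2+1+\frac1{x+3}-\frac2{x+1},$$
which is concave and bounded below. Give $Z_0$ the counting measure. Comparing the densities of paths shows that the law of our process on $[0,T]$ has density proportional to
$$h(Z_0)h(Z_T)\exp\Big(-\int_0^TV(Z_t)\,\mathrm dt\Big)$$
with respect to that of $Z$.

Fix finitely many times in $[0,T]$, and replace the integral by a Riemann sum on a grid containing them. Under the resulting normalized law, the values on the grid form a subvector of a renewal field. Indeed, with one auxiliary coordinate $k$ per grid interval, the factors are of three kinds: geometric sequences, binomial coefficients, and the log-convex sequences $h$ and $\mathrm e^{-\delta(V-V(0))}$ with $\delta>0$. By Theorem 2, these values are infinitely divisible. As the mesh vanishes, dominated convergence gives the claim, since $h$ is summable and $V$ is bounded below.

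## 8 Conclusion

Cycles do not prevent a count MRF from being infinitely divisible or from being sampled directly. Both properties follow from the representation of the field as the largest common point of independent random walks. For convolution equivalent marginals with jumps of every size, they are also compatible with marginals that are untied from the dependence, on every graph of bounded degree.

Two limits remain. The thinning field ranges from independence to comonotonicity, but its marginals are not fixed. The fields of Theorem 4 have fixed marginals and arbitrarily large odds ratios, but $g$ is small on typical counts, so their dependence is concentrated on large counts. Their factors $f_v$ also come from a fixed-point argument instead of a formula. We do not know the largest correlation attainable with a given marginal on a given graph, nor whether unbounded interactions allow negative binomial marginals on the square lattice.

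## Appendix: Proof of Lemma 1

Fix $\zeta\in(0,1)$. For fixed $L$, Definition 3 gives
$$\frac1{m(x)}\sum_{L<y<x-L}m(y)m(x-y)\to2\sum_{y>L}m(y)\qquad\text{as }x\to\infty .$$
Choose $L\ge1$ making this limit less than $\zeta$. Then enlarge $L$ so that the sum is empty for the finitely many $x$ at which the ratio exceeded $\zeta$. We obtain
$$\sum_{y>L}m(y)\le\zeta,\qquad\sum_{L<y<x-L}m(y)m(x-y)\le\zeta\,m(x)\quad\text{for all }x.\tag{10}$$

*Positivity of $\kappa$.* This is a known tail equivalence (see Embrechts and Hawkes, 1982), and its proof is short. Differentiating $\hat\ell=\ln\hat m$ gives
$$\frac{\ell(x)}{m(x)}=\sum_{y=0}^xc(y)\Big(1-\frac yx\Big)\frac{m(x-y)}{m(x)} .$$
The terms with $y\le L$ tend to $\sum_{y\le L}c(y)$, which is within $\zeta$ of $1/S$. Those with $L<y<x-L$ contribute at most $\zeta$ in absolute value, and the others at most $CL/x$. As $\zeta$ is arbitrary, $\ell(x)/m(x)\to1/S$. Since $\ell(x)>0$ for every $x\ge1$, we get $\kappa>0$.

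*Construction of $g$.* Choose $x_0>2L$ such that
$$\sum_{y\le L}m(y)\Big|\frac{m(x-y)}{m(x)}-1\Big|\le\zeta\qquad\text{for }x>x_0.\tag{11}$$
Put $r(1)=0$ and
$$r(x)=\min\Big\{1,\ \zeta+\frac{\zeta\,(x-x_0)_+}{\Delta L^2}\Big\}\quad\text{for }x\ge2,\qquad g(x)=\prod_{y>x}r(y).$$
Then $g$ is nondecreasing, $g(0)=0<g(1)$, and $g(x)=1$ for large $x$. Moreover,
$$g(y)\le\zeta\,g(x)\qquad\text{whenever }y<x\text{ and }y<x_0.\tag{12}$$

*Property (c).* By (10) and (12), $\|m_1\|\le(S+1)\zeta$.

*Property (b).* Only the terms with $0<y<x$ contribute to $(m_i*m_j)(x)$. For each of them, $g(y)^ig(x-y)^j\le g(x)^{i+j}$. If $y\le L$ or $x-y\le L$, then (12) supplies an additional factor $\zeta$. The remaining terms are covered by (10). Hence $m_i*m_j\le(C+1)\zeta\,m_{i+j}$.

*Property (a).* Both sides vanish at $x=0$. For $x\ge1$,
$$\frac{(c*m_j)(x)}{m_j(x)}=\sum_{y=0}^xc(y)\,\frac{m(x-y)}{m(x)}\Big(\frac{g(x-y)}{g(x)}\Big)^j.\tag{13}$$
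If $x\le x_0$, the term $y=0$ equals 1, and the others total at most $C\zeta$ in absolute value by (12).

Let $x>x_0$. By (10) and (12), the terms with $y>L$ total at most $(C+1)\zeta$ in absolute value. For $y\le L$, the last factor in (13) is a product of $jy\le\Delta L$ numbers in $[0,1]$, each within $\zeta/(\Delta L)$ of $r(x)$. It is therefore within $\zeta$ of $r(x)^{jy}$. Using (11), and completing the sum with (10), we find that (13) is within $(C+S+3)\zeta$ of
$$\sum_{y\ge0}c(y)r(x)^{jy}=\frac1{\hat m(r(x)^j)}\ge\frac1S .$$

Properties (a), (b) and (c) all follow by taking $\zeta$ small enough. ∎
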